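# Score without Posterior: When the Energy-Tweedie Identity Can Be Reversed

Claude

*Autonomous unpublished manuscript*

## Abstract

The Energy-Tweedie identity turns samples of a denoising posterior into the Stein score of the noisy marginal. Under Gaussian noise the conversion also runs backwards, since a reverse diffusion turns scores into posterior samples. We determine when this converse holds for generalized Gaussian noise with exponent $\beta$, drawn independently on pixels or on patches of fixed size. If $\beta\le1$ or $\beta=2$, polynomially many approximate score evaluations give a posterior sample for every data distribution. For every other $\beta$, the number of evaluations needed in dimension $d$ can be $2^{d/\operatorname{polylog}d}$. This holds even when scores are supplied at every scale of the very noise that produced the observation. If one-way permutations exist, the scores can be efficiently computable while no polynomial-size circuit samples the posterior. The obstruction is a complex zero of the noise's moment generating function, which lets a bit be readable under stronger noise and hidden under weaker noise.

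## 1 Introduction

For Gaussian noise, scores and denoising posteriors are computationally interchangeable. Tweedie's formula obtains the score by averaging posterior samples. In the other direction, a reverse diffusion started at the observation obtains a posterior sample from the scores [2].

Leban [1] extends the first direction to Gibbs noise. A single posterior model, trained with a kernel scoring rule, then supplies scores along any path through the noise-parameter space. We ask whether this can be improved to an equivalence. The answer is not monotone in the tails of the noise. It is yes for Laplace noise, yes for Gaussian noise, and no at every exponent in between, including the default $\beta=1.4$ of [1].

Our contributions are:

- **A lower bound for the matched posterior.** For $1<\beta<2$, posterior sampling can need nearly exponentially many score evaluations. The sampler may vary the exponent, scale and shape of the noise (Theorem 1).
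- **A converse for heavier tails.** For $\beta\le1$, a reverse jump process driven by Stein scores samples the posterior at polynomial cost (Theorem 2).
- **A characterization of the Gaussian.** The lower bound extends to every regular non-Gaussian patch law with tails at most $e^{-\|u\|^{1+\gamma}}$. This settles $\beta>2$ as well (Corollary 1).
- **A limit on what scoring rules certify.** In the hard instance, an efficient model has accurate scores and almost optimal energy score, yet is almost singular to the posterior (Section 5.3).

## 2 Background

### 2.1 Gibbs Noise, Scores, and Scoring Rules

Fix a patch size $\ell\ge1$. Write $d=\ell D$ and $x=(x_1,\dots,x_D)$ with $x_i\in\mathbb R^\ell$. A noise parameter is $\eta=(\beta,\sigma,S)$, where $S\succ0$ and $\operatorname{tr}S=\ell$. With $\Sigma=\sigma^2S$, the patch law is
$$q_\eta(u)\propto\exp\big(-\|u\|_{\Sigma^{-1}}^\beta\big),\qquad u\in\mathbb R^\ell .$$

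We observe $Y=X+U$, where $X\sim p$ and the patches of $U$ are independent draws from $q_\eta$. This is Gibbs noise with potential $\mathcal E_\eta(u)=\sum_i\|u_i\|^\beta_{\Sigma^{-1}}$. For $\ell=1$ it is pixelwise noise. For $\ell=2$ it applies the five-parameter law of [1] to each pixel pair, with the parameter $\lambda$ absorbed into $\sigma$.

Let $m_\eta$ be the density of $Y$ and $P_\eta(\cdot\mid y)$ the posterior. The Energy-Tweedie identity reads
$$s_\eta(y):=\nabla\log m_\eta(y)=-\mathbb E_{X\sim P_\eta(\cdot\mid y)}\big[\nabla\mathcal E_\eta(y-X)\big].\tag{1}$$
Substituting a model $Q_\eta(\cdot\mid y)$ on the right gives that model's *Energy-Tweedie field*. A field $\hat s_\eta$ is *$\varepsilon$-accurate* if
$$\sigma^2\,\mathbb E\|\hat s_\eta(Y)-s_\eta(Y)\|^2\le\varepsilon .$$

Abbreviate the two conditional laws to $P_y$ and $Q_y$. The excess risk of the model under the kernel score with kernel $\rho$ is
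$$\mathcal R_\rho=-\tfrac12\,\mathbb E\iint\rho(x,x')\,(P_Y-Q_Y)(dx)\,(P_Y-Q_Y)(dx').$$
We consider the matched kernel $\mathcal E_\eta(x-x')$ and the kernel $\|x-x'\|_2$ of the strictly proper Euclidean energy score.

### 2.2 Posterior Sampling

We use a coupling criterion, as in [3]. An algorithm mapping $Y$ to $\hat X$ has *success $\pi$ at resolution $r$* if the laws of $(Y,\hat X)$ and $(Y,X)$ can be coupled, with the same $Y$, so that
$$\Pr(\|\hat X-X\|_\infty\le r)\ge\pi .$$

Arithmetic, comparisons, elementary functions, evaluations of the patch potential or its gradient, and draws from fixed laws on $\mathbb R^\ell$ each count as one operation. Constants $c,C>0$ may change between lines. They depend only on $\ell$ and the fixed noise parameters.

## 3 Bits That Stronger Noise Reveals

**Definition 1 (Bit code and visibility).** A *bit code* $G=(G_+,G_-)$ is a pair of finitely supported laws on a fixed number of patches. Let $g_\pm$ be their densities after noise is added. The *visibility* of $G$ is
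$$v_G(\eta)=\int\frac{(g_+-g_-)^2}{2(g_++g_-)}\in[0,1].$$

If $G$ encodes a uniform sign $b$, the visibility equals $\mathbb E[(\mathbb E[b\mid Y])^2]$. It can be probed with complex exponentials. For an even positive density $q$ and $\omega=\alpha+i\xi\in\mathbb C^\ell$, put
$$M_q(\omega)=\int e^{\omega^\top u}q(u)\,du,\qquad \boxed{\ \Gamma_q(\omega)=\frac{|M_q(\omega)|^2}{M_q(2\alpha)}\ }$$
whenever $M_q(2\alpha)<\infty$.

**Proposition 1 (Exponential test).** If $\xi\ne0$ and $\Gamma_q(\omega)<\Gamma_{q^*}(\omega)$, then some one-patch code is strictly more visible under $q^*$ than under $q$.

### 3.1 Examples

**Gaussian.** For $q=\mathcal N(0,\sigma^2I)$ we have $\Gamma_q(\omega)=e^{-\sigma^2\|\omega\|^2}$, which decreases with $\sigma$.

**Generalized Gaussian.** For $1<\beta<2$ the function $M_q$ has a complex zero. So $\Gamma_q(\omega)$ can vanish at one scale and be positive at a larger one. In fact, a given parameter beats nearly every other parameter on some code.

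**Lemma 1.** Fix $\eta^*$ with $1<\beta^*<2$. For all but countably many $\eta$ with $\beta\in[1,2]$, some code $G$ satisfies $v_G(\eta)<v_G(\eta^*)$.

Both results are proved in Appendix A.1.

## 4 Reversing the Energy-Tweedie Identity

Let $\mathcal S$ be any compact set of shape matrices, and let $\mathcal H=[1,2]\times(0,\infty)\times\mathcal S$.

**Theorem 1 (Scores without posterior).** Fix $\eta^*\in\mathcal H$ with $1<\beta^*<2$. Let $n\ge2$ and $\varepsilon\in(0,\frac12)$. There is a dimension $d$ with $n\le d\le n\log^C(n/\varepsilon)$ such that every permutation $f$ of $\{\pm1\}^n$ has an associated data law $p_f$ on $[-C,C]^d$ and posterior model $(Q_\eta)_{\eta\in\mathcal H}$ with the following properties.

1. **Efficiency.** Sampling $p_f$, sampling $Q_\eta(\cdot\mid y)$, and computing the model's Energy-Tweedie field each take $O(d)$ operations and at most one evaluation of $f$. The procedures do not otherwise depend on $f$.
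2. **Accuracy.** At every $\eta\in\mathcal H$, including $\eta^*$, that field is $\varepsilon$-accurate. The excess matched score and the excess Euclidean energy score are also at most $\varepsilon$.
3. **Hardness.** A posterior sampler at $\eta^*$ with success $\pi$ at resolution $\frac12$ inverts $f$ at a uniform point with probability at least $\pi-\varepsilon$. The reduction runs the sampler once and uses $O(d)$ further operations, none involving $f$.

The data encode a uniform string $z$ with one bit code and $w=f(z)$ with another. At $\eta^*$ the observation reveals $w$ and hides $z$, so a posterior sample must contain $f^{-1}(w)$.

Now follow any path from $\eta^*$ towards zero noise. Before $z$ begins to appear, $w$ disappears, and it stays hidden until $z$ is readable. From then on $w$ can be computed from $z$. The score therefore never requires $f^{-1}$. The proof is in Appendix A.2.

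**Corollary 1 (The light-tailed case).** Let $q\propto e^{-\mathcal E}$ be a non-Gaussian density on $\mathbb R^\ell$, with $\mathcal E$ even, locally Lipschitz and zero at the origin. Suppose that $\nabla\mathcal E$ grows at most polynomially, and that $\mathcal E(u)\ge\|u\|^{1+\gamma}$ for some $\gamma>0$ and all large $\|u\|$. Then Theorem 1 holds with $\mathcal H$ the set of all rescalings of $q$ and $\eta^*$ any one of them. This includes every $\beta>2$.

At all remaining exponents the identity can be reversed.

**Theorem 2 (Posterior from scores).** Fix $\eta^*$ with $\beta^*\in(0,1]\cup\{2\}$. Let $r,\delta\in(0,\frac12)$ and $\Xi=d\log(1/r)/\delta$. Suppose we are given $\Xi^{-C}$-accurate fields at $(\beta^*,\sigma,S^*)$ for all $\sigma\le\sigma^*$. Then one algorithm samples the posterior at $\eta^*$ with success $1-\delta$ at resolution $r$, for every data law $p$. It uses at most $\Xi^C$ score evaluations and operations in expectation.

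The Gaussian case is known [2]. For $\beta\le1$ the noise is a sum of Poisson jumps. The algorithm removes them one at a time, at rates computed from line integrals of the score. The proof is in Appendix A.3.

Together with Corollary 2 below, these results give a complete classification.

| Exponent | Score evaluations per posterior sample | Mechanism |
|---|---|---|
| $0<\beta\le1$ | polynomial | reverse jump process |
| $1<\beta<2$ | at least $2^{d/\operatorname{polylog}d}$ | complex zero of $M_q$ |
| $\beta=2$ | polynomial | reverse diffusion |
| $\beta>2$ | at least $2^{d/\operatorname{polylog}d}$ | complex zero of $M_q$ |

## 5 Consequences

Throughout this section we are in the setting of Theorem 1 or Corollary 1. Proofs are in Appendix A.4.

### 5.1 Query Complexity

**Corollary 2 (Unconditional lower bound).** Fix $K\ge1$. Suppose an algorithm has success $0.01$ at resolution $\frac12$ for every law on $[-C,C]^d$ and every family of $d^{-K}$-accurate fields on $\mathcal H$. Then, for arbitrarily large $d$, it makes at least $2^{d/\operatorname{polylog}d}$ calls in expectation on some instance. This remains true if a call may also request a clean data sample.

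The exponent is optimal up to the logarithms. For bounded data, with high probability $\mathcal E_{\eta^*}(Y-x)=O(d)$ on the whole support. Rejection sampling from $e^{O(d)}$ clean draws therefore succeeds.

### 5.2 Computational Complexity

**Corollary 3 (No efficient posterior model).** Let $f$ be a one-way permutation secure against polynomial-size circuits, and take $\varepsilon=2^{-n}$. Then the model of Theorem 1 has polynomial cost and accuracy $2^{-d^{c}}$. However, every polynomial-size randomized Boolean circuit reading bits of $Y$ has negligible success at $\eta^*$ at resolution $\frac12$.

Access to the weights of the score model thus does not help, and neither does training a different posterior model.

### 5.3 Scoring Rules as Certificates

**Corollary 4 (An almost singular model).** For every $f$, the model of Theorem 1 satisfies, at $\eta^*$,
$$\mathbb E\,\mathrm{TV}(P_Y,Q_Y)\ge1-\varepsilon-2^{-n}.$$

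This model is an accurate score estimator along every noise-parameter path, and it is almost optimal under a strictly proper rule. Its draws are still not posterior samples.

## 6 Related Work

The closest lower bound is that of Gupta, Jalal, Parulekar, Price and Xun [3]. They show that efficient Gaussian scores do not permit posterior sampling from partial linear measurements. We borrow their use of a pair $(z,f(z))$, and their division of the score model into a decoding regime and a product regime. Their measurement differs from the training corruption, as it must for Gaussian denoising. The same is true of the hard cases of Bruna and Han [4]. In Theorem 1 the measurement *is* a training corruption. Corollary 3 assumes one-way permutations, whereas [3] needs only one-way functions.

In [5, 6] the score itself is hard to compute or to learn. Xun and Price [7] prove a polynomial query lower bound for unconditional sampling with Gaussian scores. Formulas for posterior expectations in terms of a non-Gaussian noisy marginal appear in [8, 9], but they do not provide joint samples.

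Lemma 1 can be read as a failure of the *less noisy* order on channels. That order governs secrecy [10] and has a $\chi^2$ characterization [11]. Our amplification step is the polarization technique of Sahai and Vadhan [12], applied to triangular discrimination as in [13].

Dytso et al. [14] study self-decomposability of scalar generalized Gaussians. Our representation for patches comes from [15, 16]. Time reversal of general Markov noising is standard [17]. What Theorem 2 adds is a polynomial guarantee from approximate Stein scores alone.

## 7 Discussion

For patchwise generalized Gaussian noise, the route from posterior to score is a computational equivalence exactly when $\beta\le1$ or $\beta=2$. Propriety does not decide the matter, since the matched score is proper throughout $(0,2]$.

The results have limits. The hard instances are worst-case constructions, and their constants are not explicit. The patch size is fixed, and all patches share one parameter $\eta$. We make no claim about a single elliptical law on all $d$ coordinates, which is the form used for MNIST in [1].

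## A Appendix

### A.1 Proofs of Section 3

The function $(x,y)\mapsto(x-y)^2/(x+y)$ is Lipschitz on the positive quadrant. Visibility is therefore continuous in $(g_+,g_-)$ for the $L^1$ norm. We write $e$ for the first basis vector of $\mathbb R^\ell$.

#### Proof of Proposition 1

Let $\Omega=[0,L]^\ell$. Choose a phase $\phi$ with $\int_\Omega e^{\alpha^\top x}\cos(\xi^\top x+\phi)\,dx=0$. Put $c_L=\min_\Omega e^{\alpha^\top x}$ and $Z_L=\int_\Omega e^{2\alpha^\top x}dx$. Then
$$G_\pm(dx)=Z_L^{-1}\big(e^{2\alpha^\top x}\pm c_Le^{\alpha^\top x}\cos(\xi^\top x+\phi)\big)\mathbf 1_\Omega(x)\,dx$$
are probability measures. Their visibility under $q$ is $c_L^2Z_L^{-1}\int I_L$, where
$$I_L(y)=\frac{\Big(\int_{\Omega-y}e^{\alpha^\top u}\cos(\xi^\top(y+u)+\phi)\,q(u)\,du\Big)^2}{\int_{\Omega-y}e^{2\alpha^\top u}q(u)\,du}.$$

By Cauchy–Schwarz, $I_L(y)\le h(y):=\int_{\Omega-y}q$. We have $\int h=L^\ell$, and $h\to1$ uniformly on $\Omega'=[\sqrt L,L-\sqrt L]^\ell$. So the integral of $I_L$ outside $\Omega'$ is $o(L^\ell)$.

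Uniformly on $\Omega'$,
$$I_L(y)=\frac{\big(\operatorname{Re}[e^{i(\xi^\top y+\phi)}M_q(\omega)]\big)^2}{M_q(2\alpha)}+o(1).$$
Since $\xi\ne0$, the squared cosine averages to $\frac12+o(1)$, whatever its phase. Hence $L^{-\ell}\int I_L\to\frac12\Gamma_q(\omega)$.

The same holds for $q^*$, with the same prefactor $c_L^2Z_L^{-1}$. Some finite $L$ therefore gives the strict inequality. Finally, round $G_\pm$ to a fine grid. Translation is continuous in $L^1$, so the inequality survives. ∎

#### Proof of Lemma 1

We use two classical facts.

**(F1)** *If $q$ is non-Gaussian and $q(u)\le Ce^{-\|u\|^{1+\gamma}}$, then $M_q$ has a zero.* Some linear projection of $q$ is non-Gaussian, and its moment generating function is entire of finite order. If it had no zero, Hadamard's theorem would make it the exponential of a polynomial. Marcinkiewicz's theorem [18] limits that polynomial to degree two, a contradiction. Every zero has $\xi\ne0$, because $M_q>0$ on $\mathbb R^\ell$.

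**(F2)** *For $0<\beta<2$, the Fourier transform of $e^{-\|u\|^\beta}$ on $\mathbb R^\ell$ is asymptotic to a positive constant times $\|\xi\|^{-\ell-\beta}$* [19].

**Case $\beta>\beta^*$.** By (F2), or by Gaussian decay when $\beta=2$, Proposition 1 applies with $\alpha=0$ and $\|\xi\|$ large.

**Case $\beta<\beta^*$.** Let $G_\pm$ be the point masses at $\pm Le$. Then
$$1-v_G=\int\frac{2g_+g_-}{g_++g_-}$$
lies between $\int\min(g_+,g_-)$ and twice that integral. Under $\eta^*$ the integral is at most $2\Pr(\|U_1\|\ge L)\le Ce^{-cL^{\beta^*}}$. Under $\eta$, the unit ball alone contributes at least $ce^{-CL^\beta}$. Take $L$ large.

**Case $\beta=\beta^*$.** By rotation invariance and analyticity, $M_{q_\eta}(\omega)=\Psi(\omega^\top\Sigma\omega)$. Here $\Psi$ is entire, depends only on $\beta$ and $\ell$, and has $\Psi(0)=1$. By (F1), $\Psi(x_0)=0$ for some $x_0\ne0$. By Proposition 1, it suffices to find $\omega$ with
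$$\omega^\top\Sigma\omega=x_0,\qquad\Psi(\omega^\top\Sigma^*\omega)\ne0 .$$

If $S\ne S^*$, the two quadratic forms are not proportional. In a suitable real basis, $\Sigma^*$ gives $\sum\omega_j^2$ and $\Sigma$ gives $\sum\mu_j\omega_j^2$ with $\mu_1\ne\mu_2$. Take $\omega=t(1,i,0,\dots,0)$ with $t^2(\mu_1-\mu_2)=x_0$. Then $\omega^\top\Sigma^*\omega=0$, as needed.

If $S=S^*$, any solution of the first equation works unless $\Psi(x_0(\sigma^*/\sigma)^2)=0$. This excludes only countably many $\sigma$. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

Apart from Lemma 1, we use only the following two properties. Both hold on $\mathcal H$, with $\theta=(\beta,S)$ and $a=1$.

- **(R1)** We have $q_\eta(u)=\sigma^{-\ell}q_\theta(u/\sigma)$, with $\theta$ in a compact set. The densities $q_\theta$ are positive and even, depend continuously on $\theta$ in $L^1$, and have uniformly bounded moments of each order.
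- **(R2)** For some $a\ge1$, $\|\nabla\log q_\theta(u)\|\le C(1+\|u\|)^a$.

#### Step 1: Amplifying a visibility gap

For a code $G$, write $\bar G=(G_++G_-)/2$ and $\Delta_G=(G_+-G_-)/2$. Write its noisy densities as $g_\pm=\bar g(1\pm\vartheta)$, so that $v_G=\int\vartheta^2\bar g$. The maximum-likelihood decoder of a uniform bit errs with probability
$$\tfrac12\int(1-|\vartheta|)\bar g\le\tfrac12(1-v_G).$$

The *XOR* of $G$ and $G'$ encodes $b$ as follows. Draw a uniform sign $b_1$, then independently encode $b_1$ with $G$ and $bb_1$ with $G'$. The resulting law is $\bar G\otimes\bar G'+b\,\Delta_G\otimes\Delta_{G'}$, so the visibility is $v_Gv_{G'}$.

The *$N$-fold repetition* encodes $b$ independently $N$ times. The affinity $\int\sqrt{g_+g_-}=\int\sqrt{1-\vartheta^2}\,\bar g$ lies in $[1-v_G,\sqrt{1-v_G}]$, and repetition raises it to the power $N$. The repeated code therefore has visibility in
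$$\big[\,1-e^{-Nv_G/2},\ 2Nv_G\,\big].\tag{2}$$

Fix thresholds $0<v_0<v_1\le1$ and an integer $k\ge1$. Put
$$j=\left\lceil\frac{\log(20k)}{\log(v_1/v_0)}\right\rceil,\qquad N=\lceil4kv_1^{-j}\rceil .$$
A *share* is the $N$-fold repetition of the $j$-fold XOR of $G$. Let $G^{[k]}$ be the XOR of $k$ shares. It uses at most $Ck^C$ patches. By (2):

- If $v_G(\eta)\le v_0$, each share has visibility at most $10k(v_0/v_1)^j\le\frac12$. We call $G^{[k]}$ *hidden* at $\eta$.
- If $v_G(\eta)\ge v_1$, then $v_{G^{[k]}}(\eta)\ge1-ke^{-2k}\ge1-e^{-k}$. We call $G^{[k]}$ *readable* at $\eta$.

#### Step 2: The two codes

Let $A^0$ be the code whose laws are the point masses at $\pm e$, and put $\tau=v_{A^0}$. By (R1), $\tau$ is continuous and $\tau<1$. Uniformly in $\theta$, it tends to $1$ as $\sigma\to0$ and to $0$ as $\sigma\to\infty$. Preimages under $\tau$ of compact subsets of $(0,1)$ are therefore compact.

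Let $\mathcal N\subset\mathcal H$ be the countable exceptional set of Lemma 1. Choose
$$t\in(\tau(\eta^*),1)\setminus\tau(\mathcal N).$$
Every point of $\{\tau=t\}$ has a code that is strictly less visible there than at $\eta^*$. By continuity and compactness, finitely many open sets $O_1,\dots,O_J$ cover $\{\tau=t\}$, with codes satisfying $\sup_{O_i}v_{G_i}<v_{G_i}(\eta^*)$.

Amplify each $G_i$ across its gap, using a constant $k_0\ge1$ with $Je^{-k_0}\le\frac14$. Let $B^0$ be the XOR of the $J$ amplified codes. Then
$$v_{B^0}(\eta^*)\ge\tfrac34,\qquad v_{B^0}\le\tfrac12\ \text{ on }O=\textstyle\bigcup_iO_i .$$
By compactness, some $\gamma_0>0$ satisfies $t+3\gamma_0<1$ and $\{t\le\tau\le t+3\gamma_0\}\subset O$.

All choices so far are independent of $n$, $\varepsilon$ and $f$. Now define $A=(A^0)^{[k]}$ with thresholds $(t,t+\gamma_0)$, and $B=(B^0)^{[k]}$ with thresholds $(\frac12,\frac34)$. They satisfy:

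| Noise parameter | Guarantee |
|---|---|
| $\tau(\eta)\le t$ | $A$ is hidden |
| $t\le\tau(\eta)\le t+3\gamma_0$ | $B$ is hidden |
| $\tau(\eta)\ge t+\gamma_0$ | $A$ is readable |
| $\eta=\eta^*$ | $A$ is hidden and $B$ is readable |

#### Step 3: The data and the model

For a string $z\in\{\pm1\}^n$, write $A_z=\bigotimes_jA_{z_j}$, and likewise for $B$. Define
$$p_f=2^{-n}\sum_zA_z\otimes B_{f(z)},\qquad p_0=\bar A^{\otimes n}\otimes\bar B^{\otimes n}.$$
There are $D\le Cnk^C$ patches. Each takes values in a fixed finite alphabet $\mathcal A\subset\mathbb R^\ell$.

Fix a function $\tilde\tau$ with $|\tilde\tau-\tau|\le\gamma_0$ that is constant on each of finitely many boxes partitioning $\mathcal H$. It exists by the continuity and uniform limits of $\tau$. The model has two branches.

- **Decoding branch, $\tilde\tau(\eta)\ge t+2\gamma_0$.** Here $A$ is readable. Decode each $z_j$ by maximum likelihood from its own noisy codeword, obtaining $\hat z$. Let $Q_y$ be the posterior under the prior $A_{\hat z}\otimes B_{f(\hat z)}$.
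- **Product branch, otherwise.** Here $A$ or $B$ is hidden. Let $Q_y$ be the posterior under $p_0$.

The parameter $\eta^*$ lies in the product branch. All parameters with $\sigma$ below some constant $\sigma_0\le1$ lie in the decoding branch.

Each code is a tree of XOR and copy nodes, whose leaves emit patches. The sum-product algorithm on these trees gives likelihoods, posterior samples and all patch marginals in $O(D)$ operations. The field (1) depends only on the patch marginals. This proves part 1.

#### Step 4: Closeness under product kernels

Put $\zeta=n(3/4)^{k/2}$, and assume $\zeta\le1$. Let $K(x,x')=\prod_iK_i(x_i,x_i')$, where each $K_i$ is a positive semidefinite kernel on $\mathcal A$ with values in $[0,1]$. Let $\Phi$ be its tensor-product feature map, and write
$$\mathrm{MMD}_K(P,Q)=\|\mathbb E_P\Phi-\mathbb E_Q\Phi\|.$$
We claim that, at every $\eta$,
$$\mathbb E\,\mathrm{MMD}_K(P_Y,Q_Y)\le2\zeta .\tag{3}$$

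In the decoding branch, $Q_y$ is $P_y$ conditioned on $z=\hat z(y)$. Hence
$$\mathbb E\,\mathrm{TV}(P_Y,Q_Y)\le\Pr(\hat z\ne z)\le ne^{-k}\le\zeta .\tag{4}$$
This implies (3), since $\|\Phi\|\le1$.

For the product branch, let $\mu$ be a signed measure on any set of patches. Using the features of those patches, define
$$F_\mu(y)=\sum_x\mu(x)\,\Phi(x)\prod_iq_\eta(y_i-x_i),\qquad\|\mu\|_K=\int\|F_\mu(y)\|\,dy .$$
This seminorm is multiplicative under tensor products and is at most $1$ on probability measures. For $K\equiv1$ it is the $L^1$ norm after noise is added.

Let $G$ be a share of a hidden code. We have $\|F_{G_\pm}\|\le g_\pm$. Also $\langle F_{G_+},F_{G_-}\rangle\ge0$, because $K\ge0$. Therefore
$$\|\Delta_G\|_K\le\int\tfrac12\sqrt{g_+^2+g_-^2}=\int\bar g\sqrt{\tfrac{1+\vartheta^2}2}\le\sqrt{\tfrac{1+v_G}2}\le\sqrt{\tfrac34}.$$

Either law of the hidden code differs from their average by $\pm\Delta_G^{\otimes k}$. If $A$ is hidden, telescoping over the $n$ bits gives
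$$\|A_z-\bar A^{\otimes n}\|_K\le\zeta\quad\text{for every }z.\tag{5}$$
The same bound holds for $B$ when $B$ is hidden. Since $z$ and $f(z)$ are both uniform, either bound gives $\|p_f-p_0\|_K\le\zeta$.

Let $m_f$ and $m_0$ be the two noisy marginals. Because $\|F_{p_0}\|\le m_0$,
$$m_f\left\|\frac{F_{p_f}}{m_f}-\frac{F_{p_0}}{m_0}\right\|\le\|F_{p_f}-F_{p_0}\|+|m_f-m_0| .$$
Integrating, and using $K\equiv1$ for the last term, proves (3).

#### Step 5: Accuracy

Let $W_i\le2$ be the $\ell_1$ distance between the $i$-th patch marginals of $P_Y$ and $Q_Y$. Applying (3) to $K=\mathbf 1\{x_i=x_i'\}$ gives $\mathbb EW_i\le C\zeta$.

For $\sigma<\sigma_0$ we need a bound that improves as the noise shrinks. Define a *sign decoder* $\mathsf z$ on the $A$-part of a vector. It takes the sign of the first coordinate of each patch, multiplies at XOR nodes, and keeps the first copy at repetition nodes. It is correct whenever every coordinate has been perturbed by less than $1$.

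Maximum likelihood does at least as well on each bit. So (R1) and Markov's inequality give $\Pr(\hat z\ne z)\le CD\sigma^{8a}$. Take the geometric mean of this bound and (4). Together with the bound $C\zeta$ for $\sigma\ge\sigma_0$, this gives at every $\eta$
$$\mathbb EW_i\le C(D\zeta)^{1/2}\min(1,\sigma^{4a}).\tag{6}$$

**Score.** By (1) and (R2), the error in patch $i$ satisfies
$$\sigma\|\hat s_i(Y)-s_i(Y)\|\le CW_i\big(1+\sigma^{-1}+\|U_i\|/\sigma\big)^a .$$
Cauchy–Schwarz, (R1), the bound $W_i^4\le8W_i$ and (6) then give
$$\sigma^2\,\mathbb E\|\hat s-s\|^2\le C\max(1,\sigma^{-2a})\sum_i(\mathbb EW_i)^{1/2}\le CD(D\zeta)^{1/4}.$$

**Matched score.** By (R2), the patch potential is at most $C\max(1,\sigma^{-a-1})$ in absolute value on $\mathcal A-\mathcal A$. The excess risk is at most this quantity times $\sum_i\mathbb EW_i^2$. By (6), it is at most $CD(D\zeta)^{1/2}$.

**Energy score.** The kernel $K_h(x,x')=e^{-h\|x-x'\|^2}$ is covered by Step 4, and
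$$\|x-x'\|=\frac1{2\sqrt\pi}\int_0^\infty\big(1-K_h(x,x')\big)h^{-3/2}\,dh .$$
The set $\mathcal A^D$ has squared diameter at most $CD$, so $\mathrm{MMD}_{K_h}^2\le CDh$. By (3), $\mathbb E\,\mathrm{MMD}_{K_h}^2\le4\zeta$. The excess risk is therefore
$$\frac1{4\sqrt\pi}\int_0^\infty\mathbb E\,\mathrm{MMD}^2_{K_h}\,h^{-3/2}dh\le C\int_0^\infty\min(Dh,\zeta)\,h^{-3/2}dh\le C\sqrt{D\zeta}.$$

Take $k=\lceil C\log(n/\varepsilon)\rceil$ with $C$ large. Then all three errors, and also $3\zeta$, are at most $\varepsilon$. Moreover $d\le n\log^C(n/\varepsilon)$. This proves part 2.

#### Step 6: Inversion

At $\eta^*$ the code $B$ is readable. Its decoder $\hat w(Y)$ thus equals $w=f(z)$ except with probability $\zeta$.

In the coupling that defines success, $\|\hat X-X\|_\infty\le\frac12$ implies $\mathsf z(\hat X)=\mathsf z(X)=z$. Hence
$$\Pr\big(f(\mathsf z(\hat X))=\hat w(Y)\big)\ge\pi-\zeta .$$
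This event depends only on $(Y,\hat X)$. So when the sampler runs on $Y$ with independent coins, $f(\mathsf z(\hat X))=w$ with probability at least $\pi-2\zeta$.

Given a uniform challenge $w$, the inverter draws from $\bar A^{\otimes n}\otimes B_w$ and adds noise. It runs the sampler on the result and returns $\mathsf z(\hat X)$. Since $A$ is hidden at $\eta^*$, inequality (5) with $K\equiv1$ puts this input within total variation $\zeta$ of the true law of $Y$ given $w$. The inverter therefore succeeds with probability at least $\pi-3\zeta\ge\pi-\varepsilon$. ∎

#### Proof of Corollary 1

Properties (R1) and (R2) hold with a single $\theta$. By (F1), $M_q(\omega_0)=0$ for some non-real $\omega_0$. At $\omega=\omega_0/\sigma$, the moment generating function at scale $\sigma$ vanishes. At scale $\sigma^*$ it equals $M_q(\omega_0\sigma^*/\sigma)$.

The function $x\mapsto M_q(x\omega_0)$ is entire and equals $1$ at zero, so the latter value vanishes for only countably many $\sigma$. Proposition 1 now gives the conclusion of Lemma 1 for this family, and Steps 1–6 apply unchanged. ∎

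### A.3 Proof of Theorem 2

After whitening we may assume $\Sigma^*=I$. This changes the accuracy and the resolution by constant factors. Write $\varepsilon$ for the accuracy, and first let $\beta\le1$.

#### Step 1: The noise as a Poisson sum

A function $g$ on $(0,\infty)$ is *hyperbolically completely monotone* (HCM) if, for each $x>0$, the product $g(xy)g(x/y)$ is completely monotone in $y+1/y$. This property is preserved under multiplication by powers and under $x\mapsto c/x$. We use two published results.

- The positive stable density $g_\alpha$, with Laplace transform $e^{-x^\alpha}$, is HCM for $\alpha\le\frac12$ [15].
- A variable $V$ with an HCM density is a generalized gamma convolution [16, Ch. 5]. That is, for some $a_0\ge0$ and some measure $\Theta$ on $(0,\infty)$,
$$-\log\mathbb Ee^{-xV}=a_0x+\int\log(1+x/b)\,\Theta(db).\tag{7}$$

We have $e^{-\|u\|^\beta}=\int e^{-x\|u\|^2}g_{\beta/2}(x)\,dx$. So a noise patch has the law of $\sqrt VZ$, where $Z$ is standard Gaussian and $V$ has density proportional to $v^{\ell/2-2}g_{\beta/2}(1/(2v))$. This density is HCM, so (7) holds.

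By (F2), the left side of (7) is $O(\log x)$ as $x\to\infty$. Hence $a_0=0$, and Fatou's lemma shows that $\Theta$ has finite mass. Call this mass $\Lambda/2$. It is positive because $V\ne0$.

Let $E$ be exponential with a random rate drawn from $2\Theta/\Lambda$, and let $\kappa$ be the law of $\sqrt EZ$. Let $(T_j)$ be a Poisson process of rate $\Lambda$ on $(0,\infty)$, and let $E_j$ be independent copies of $E$. Campbell's formula gives
$$-\log\mathbb E\,e^{-x\sum_je^{-2T_j}E_j}=2\int\!\!\int_0^\infty\frac{xe^{-2t}}{b+xe^{-2t}}\,dt\,\Theta(db)=\int\log(1+x/b)\,\Theta(db).$$
So $\sum_je^{-2T_j}E_j$ has the law of $V$. Consequently, with independent $h_j\sim\kappa$,
$$\sum_je^{-T_j}h_j\sim q_{\eta^*}.\tag{8}$$

Given $(T_1,h_1)$, the rest of this sum is symmetric. With probability at least $\frac12$, the whole sum is therefore at least as long as its first term. Restricting to $T_1\le1$ gives
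$$\kappa(\|h\|>H)\le C\Pr(\|U_1\|>H/3)\le Ce^{-cH^\beta}.\tag{9}$$

#### Step 2: Removing the jumps

Run (8) independently in every patch. A mark $\mathsf a=(i,h)$ records a patch and a jump. Marks have intensity $\nu(d\mathsf a)\,dt$, where $\nu$ is $\Lambda$ times the product of counting measure and $\kappa$.

Let $u_t(\mathsf a)$ equal $e^{-t}h$ in patch $i$ and zero elsewhere. Define
$$Y_t=X+\sum_{T_j>t}u_{T_j}(\mathsf a_j).$$
Then $(X,Y_0)$ has the law of $(X,Y)$. The density $m_t$ of $Y_t$ is the noisy marginal at scale $e^{-t}$, with score $s_t$. Put
$$\lambda_t(y,\mathsf a)=\frac{m_t(y-u_t(\mathsf a))}{m_t(y)}.$$

We claim that, given $Y_0$, the marks on $(0,T]$ arrive with intensity $\lambda_t(Y_{t-},\mathsf a)\,\nu(d\mathsf a)\,dt$.

These marks are independent of $Y_T$. Their joint law with $Y_0$ thus has density $m_T(y_T)$ relative to Lebesgue measure times the Poisson law, where $y_t=y_0-\sum_{T_j\le t}u_{T_j}(\mathsf a_j)$.

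On $[0,T]\times\mathbb R^d$, the function $m_t(y)$ is positive, bounded and continuous. Conditioning on the jumps in a short interval gives
$$\partial_t\log m_t(y)=\int\big(1-\lambda_t(y,\mathsf a)\big)\,\nu(d\mathsf a).$$
Integrating between consecutive jumps, we obtain
$$m_T(y_T)=m_0(y_0)\prod_{T_j\le T}\lambda_{T_j}(y_{T_j-},\mathsf a_j)\,\exp\int_0^T\!\!\int\big(1-\lambda_t(y_t,\mathsf a)\big)\,\nu(d\mathsf a)\,dt .$$
The factor after $m_0(y_0)$ is the likelihood ratio of a marked point process with the claimed intensity [20]. This proves the claim.

#### Step 3: Rates from scores

Fix $H\ge1$ and put $R=e^{H^\beta}$. Since $\beta\le1$, the function $\|\cdot\|^\beta$ is subadditive. So for $\|h\|\le H$, $u=u_t(\mathsf a)$ and $|x|\le1$,
$$R^{-1}\le\frac{m_t(y-xu)}{m_t(y)}\le R.\tag{10}$$
The density $m_t$ is positive, continuous and in $W^{1,1}$. For almost every $y$ we therefore have
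$$\log\lambda_t(y,\mathsf a)=-\int_0^1\langle u,s_t(y-xu)\rangle\,dx .\tag{11}$$

The algorithm starts at $y=Y$ and proposes marks on $(0,T]$ at rate $R\nu$. For each proposal it does the following.

1. If $\|h\|>H$, it discards the proposal.
2. Otherwise it estimates (11) by $\hat L$, using $\hat s_t$ at $N$ independent uniform values of $x$.
3. It moves to $y-u$ with probability $\min(1,e^{\hat L}/R)$.

It outputs its state at time $T$. Its jump rate relative to $\nu$ is
$$\hat\lambda_t=\mathbf 1\{\|h\|\le H\}\;\mathbb E\big[\min(R,e^{\hat L})\big],$$
where the expectation is over the $N$ uniform values. It uses at most $\Lambda DTRN$ score evaluations in expectation.

#### Step 4: The error

Take $y=Y_t$ and $\|h\|\le H$. By (10), the density of $Y_t-xu$ is at most $Rm_t$. Replacing $s_t$ by $\hat s_t$ thus changes $\hat L$ by at most $HR\sqrt\varepsilon$ in mean.

By (1), (10) and Jensen's inequality,
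$$\mathbb E|\langle u,s_t(Y_t-xu)\rangle|^{1+\beta}\le CH^{1+\beta}R\;\mathbb E\|U_1\|^{\beta^2-1}.$$
The last moment is finite because $\beta^2-1>-\ell$.

For independent centered variables and $1\le b\le2$, one has $\mathbb E|\sum_j\chi_j|^b\le2\sum_j\mathbb E|\chi_j|^b$ [21]. Apply this with $b=1+\beta$, conditionally on $Y_t$. The Monte Carlo error is then at most $CHRN^{-\beta/(1+\beta)}$ in mean.

The map $L\mapsto\min(R,e^L)$ is $R$-Lipschitz, and $\lambda_t\le R$ by (10). Hence
$$\mathbb E|\lambda_t-\hat\lambda_t|(Y_t,\mathsf a)\le CHR^2\big(\sqrt\varepsilon+N^{-\beta/(1+\beta)}\big).$$
For $\|h\|>H$, we have $\hat\lambda_t=0$ and $\mathbb E\lambda_t(Y_t,\mathsf a)=1$.

Couple the true and simulated processes by thinning a common Poisson measure. They agree until a mark is accepted by exactly one of them. By (9), this happens before time $T$ with probability at most
$$\mathbb E\int_0^T\!\!\int|\lambda_t-\hat\lambda_t|(Y_t,\mathsf a)\,\nu(d\mathsf a)\,dt\le CDT\Big[R^{-c}+HR^2\big(\sqrt\varepsilon+N^{-\beta/(1+\beta)}\big)\Big].\tag{12}$$

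Take $T=\log(CD/(r\delta))$. By Markov's inequality, $\Pr(\|Y_T-X\|_\infty>r)\le\delta/2$. Next take $R$ to be a large fixed power of $\Xi$, and take $N$ and $1/\varepsilon$ to be larger fixed powers. Then (12) is at most $\delta/2$. This proves the case $\beta\le1$.

#### The Gaussian case

We recall the argument of [2]. Rescale the noise to $\mathcal N(0,I)$. Let $W_u=uX+\mathsf B_u$, with $\mathsf B$ a Brownian motion, so that $W_1=Y$. In its own filtration, $W$ has drift $\mathbb E[X\mid W_u]$. Tweedie's formula estimates this drift with mean squared error at most $C\varepsilon/u$.

Run the Euler scheme from $W_1$ on the grid $u_j=(1+h)^j$, $j\le J$. Let $\mathsf m_j\le d/u_j$ be the minimum mean squared error at $u_j$. The drift has orthogonal increments, so Girsanov's theorem bounds the path KL divergence by
$$\tfrac12\sum_{j<J}hu_j\big(\mathsf m_j-\mathsf m_{j+1}+C\varepsilon/u_j\big)\le\tfrac12hd(1+Jh)+CJh\varepsilon .$$
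The inequality is summation by parts.

Take $Jh$ of order $\log(d/(r\delta))$, and take $h$ and $\varepsilon$ to be small powers of $1/\Xi$. Output $W_{u_J}/u_J$. Pinsker's inequality gives the required coupling. ∎

### A.4 Proofs of Section 5

**Proof of Corollary 2.** Take $\varepsilon=n^{-2K}$. For large $n$, we have $\varepsilon\le d^{-K}$ and $n\ge d/\operatorname{polylog}d$.

Suppose the algorithm makes at most $T$ calls in expectation on every instance. Stopping it after $200T$ calls leaves success at least $0.005$. By Theorem 1 we obtain one procedure that inverts every $f$ with probability at least $0.005-\varepsilon$, using at most $200T$ evaluations of $f$.

For a uniformly random permutation, the preimage is uniform among the unqueried points until it is found. The inversion probability is thus at most $(200T+1)2^{-n}$. Hence $T\ge c2^n$. ∎

**Proof of Corollary 3.** With $\varepsilon=2^{-n}$ we have $d\le n^C$, which gives the stated cost and accuracy.

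The inverter of Step 6 can draw its noisy codewords in advance: one for the $A$-part, and one for each value of each bit of $w$. By averaging, some fixed choice of these preserves its success probability. Hard-wire the bits of them that the sampler reads. A polynomial-size sampler with non-negligible success would then give a polynomial-size inverter for $f$. ∎

**Proof of Corollary 4.** Viewed as a sampler, $Q_{\eta^*}$ has success $\pi=1-\mathbb E\,\mathrm{TV}(P_Y,Q_Y)$. It is the posterior under the product law $p_0$. In the reduction of Step 6, its output $\mathsf z(\hat X)$ is therefore independent of $w$, and it inverts $f$ with probability exactly $2^{-n}$. Part 3 of Theorem 1 gives $\pi\le\varepsilon+2^{-n}$. ∎
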